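# When Do Maximum Classes Need d Examples? Sample Compression Below the Vapnik-Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floyd and Warmuth showed that every maximum class of VC dimension $d$ has a labeled sample compression scheme of size $d$. By counting, they showed that this size is necessary on domains of at least $d^22^{d-1}$ points. We construct explicit maximum classes that need $d$ examples on only $d^{O(\log d)}$ points, where counting is far too weak to prove it. The lower bound allows arbitrary hypotheses and $4\log^2 d$ extra bits. In the other direction, we find the domain size from which *every* maximum class needs $d$ examples: it is $(1+o(1))\,d\,2^{d-1}$.

We also find the best constants in two other bounds of Floyd and Warmuth. Let $\alpha=0.227\ldots$ be the root in $(0,1/2)$ of $H_2(\alpha)+\alpha=1$, where $H_2$ is the binary entropy. Their lower bound $d/5$ for arbitrary classes can be raised to $\alpha d$, and no larger constant is possible. Their upper bound $\log|C|$ for a finite class $C$ on a domain $X$ can be lowered to $(\alpha+o(1))\log|C|$ whenever $\log\log|X|=o(\log|C|)$, and no smaller constant is possible.

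**Keywords:** Sample compression, maximum classes, Vapnik-Chervonenkis dimension, lower bounds

## 1. Introduction

In this paper we ask when a sample can be compressed to fewer examples than the VC dimension of its class.

The smallest instance is the class of all four concepts on two points $x$ and $x'$. If a sample gives both points the same label, save $x$. If it gives them different labels, save $x'$. One example then determines both labels, although the VC dimension is two. The saving is possible because the *choice* of the saved example carries information.

Sample compression schemes were introduced by Littlestone and Warmuth (1986). Floyd and Warmuth (1995) gave a scheme of size $d$ for every maximum class of VC dimension $d$. They proved it optimal by comparing the number of concepts with the number of labeled compression sets. The labels multiply the second number by about $2^{d-1}$, so the comparison succeeds only on a domain that is exponential in $d$. This leaves two questions. Is the exponential domain really needed for a statement about all maximum classes? And can any maximum class need $d$ examples on a much smaller domain?

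The answer to both is yes. Our main result, Theorem 2, gives a maximum class on $d^{(8+o(1))\log d}$ points with no scheme of size $d-1$. Theorem 4 shows that unions of intervals do have a scheme of size $d-1$ on as many as $(1-o(1))\,d\,2^{d-1}$ points, which matches a sharpened count. Throughout the range between these two sizes, some maximum classes need $d$ examples and others do not.

The construction also improves on counting when the domain is linear in $d$. On $\mu d$ points, for a large constant $\mu$, counting gives the lower bound $d(1-\Theta(1/\log\mu))$. For infinitely many $d$, our classes need $d(1-2^{-\Omega(\sqrt{\log\mu})})$ examples.

For an arbitrary class of VC dimension $d$, Floyd and Warmuth proved that more than $d/5$ examples are needed, while the power set of $d$ points has a scheme of size about $d/2$ (Darnstädt, Kiss, Simon, and Zilles, 2016). We show that the power set needs exactly $\alpha d+O(\log d)$ examples. The upper bound follows from Theorem 5, which improves the Halving bound $\log|C|$ by a factor of about $4.4$ whenever $\log\log|X|=o(\log|C|)$.

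Section 2 states the earlier results that we use. Section 3 constructs the maximum classes that are hard to compress, and Section 4 treats those that are easy. Section 5 concerns finite classes. Section 6 discusses related work and open questions.

**Definition.** We write $\log$ for $\log_2$, $[m]$ for $\{1,\dots,m\}$, and $\Phi_d(m)$ for $\sum_{i\le d}\binom mi$. All domains are finite. Concepts and hypotheses are subsets of the domain $X$, identified with their characteristic functions. A *sample* for a class $C\subseteq2^X$ is a set of labeled examples consistent with some concept in $C$.

## 2. Sample compression and the counting bounds

In this section we fix the model, which is that of Floyd and Warmuth (1995), and collect the results of theirs that we need.

**Definition.** A *sample compression scheme of size $k$* for $C$ is given by a reconstruction function $g$ from sets of at most $k$ labeled examples to hypotheses. Every sample $S$ must have a subset $A$, with $|A|\le k$, such that $g(A)$ is consistent with $S$. The compression function saves such a subset. The set $A$ is unordered, and $g(A)$ need not lie in $C$. We let $L(C)$ be the smallest size of a scheme for $C$. A scheme *with $b$ extra bits* has at most $2^b$ reconstruction functions, and may use any one of them for each sample.

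A class of VC dimension $d$ is *maximum* if its restriction to every $Y\subseteq X$ has $\Phi_d(|Y|)$ concepts.

**THEOREM 1** *(Floyd and Warmuth, 1995, Theorems 4, 9, 11, 13 and 14; they credit part (b) to Welzl)*

*(a) Every finite class has $L(C)\le\log|C|$.*

*(b) A class of VC dimension $d$ on $m$ points is maximum if and only if $|C|=\Phi_d(m)$.*

*(c) A maximum class of VC dimension $d\ge1$ on $m$ points has $L(C)\le d$, with equality if $m\ge d^22^{d-1}$.*

*(d) Every class of VC dimension $d\ge1$ has $L(C)>d/5$.*

## 3. Maximum classes that need d examples on small domains

In this section we define a family of target concepts, embed it in a maximum class, and show that a random sample from a random target cannot be compressed.

The idea is as follows. A target has $d$ independent positive points, and the sample hides each of them among about $q$ negative points. If one of these positive points is not saved, the reconstruction function has to guess, and succeeds with probability at most $1/q$. However, the freed place in the compression set can be filled in about $dq$ ways, so by itself this exchange would favor the scheme. We therefore add a second layer of points, labeled according to inner products of the positive points. Each *pair* of unsaved points then forces one more guess. The inner products are arranged on a binary tree, which keeps the second layer small, and are encoded so that the VC dimension does not increase.

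### 3.1. The targets

**Definition.** Let $r\ge2$ and $D=\lceil\log r\rceil$. Choose a prime $p$ with $144r^4\le p\le288r^4$, and let $F$ be the field with $p$ elements. Put
$$q=p^D,\qquad V=F^{2D+2},\qquad R=|V|=p^2q^2,\qquad \theta=q/R .$$

Fix a tree of depth at most $D$ with leaves $1,\dots,r$, in which each of the $r-1$ internal nodes has two children. For $a=(a_1,\dots,a_r)\in V^r$ and an internal node $v$, let
$$W_v(a)=\Big\langle \sum_{i\text{ below the left child of }v}a_i,\ \sum_{i\text{ below the right child of }v}a_i\Big\rangle ,$$
where $\langle\cdot,\cdot\rangle$ is the standard bilinear form and a leaf counts as being below itself. This defines a vector $W(a)\in F^{r-1}$.

Let $M$ be an $rD\times(r-1)$ matrix over $F$ in which every square submatrix is nonsingular. Since $p\ge rD+r-1$, a Cauchy matrix will do. Split its rows into groups $M_1,\dots,M_r$ of $D$ rows each.

The *upper points* are the elements of $[r]\times V$, and the *lower points* are the elements of $[r]\times F^D$. Let
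$$Z(a)=\{(i,a_i):i\in[r]\}\ \cup\ \{(i,M_iW(a)):i\in[r]\}.$$
Thus $Z(a)$ has $r$ upper points and $r$ lower points.

Lemma 1 shows that any $r$ points of $Z(a)$ determine all of its lower points.

**LEMMA 1** *If $|Z(a)\cap Z(a')|\ge r$, then $W(a)=W(a')$.*

**Proof:** Suppose $a$ and $a'$ differ in $j$ coordinates. The two sets share $r-j$ upper points, and hence at least $j$ lower points. So at least $jD$ rows of $M$ annihilate $W(a)-W(a')$. Each leaf has at most $D$ internal nodes above it, so this vector has at most $jD$ nonzero entries. If it were nonzero, $M$ would have a singular square submatrix. ■

Lemma 2 bounds the chance of guessing correctly when the coordinates in a set $J$ are unknown. Its Fourier estimate is Lindsey's lemma, as used for two-source extraction by Chor and Goldreich (1988).

**LEMMA 2** *Let $J\subseteq[r]$ have size $j$. Fix $w\in F^{r-1}$, vectors $a_i$ for $i\notin J$, and sets $G_i\subseteq V$ for $i\in J$. Put $\varphi_i(x)=\mathbf 1[x\in G_i]\,(1-\theta)^{|G_i|-1}$. If the vectors $a_i$, $i\in J$, are independent and uniform in $V$, then*
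$$\mathbb E\Big[\mathbf 1[W(a)=w]\prod_{i\in J}\varphi_i(a_i)\Big]\le q^{-j}(2/p)^{\lfloor j/2\rfloor}.$$

**Proof:** For every integer $n\ge0$ we have $n\theta(1-\theta)^{n-1}\le1$. Therefore
$$\mathbb E\,\varphi_i^2\le\mathbb E\,\varphi_i\le\frac1{\theta R}=\frac1q .$$

We claim that for independent uniform $x,y\in V$, and any fixed $u,u'\in V$ and $\beta\in F$,
$$\mathbb E\big[\varphi_i(x)\varphi_{i'}(y)\,\mathbf 1[\langle x+u,y+u'\rangle=\beta]\big]\le\frac{2}{pq^2}.\tag{1}$$
Write the indicator as $p^{-1}\sum_{\lambda\in F}\omega^{\lambda(\langle x+u,y+u'\rangle-\beta)}$, where $\omega$ is a primitive $p$th root of unity. The term $\lambda=0$ contributes at most $1/(pq^2)$. For $\lambda\ne0$, the matrix $\big(R^{-1/2}\omega^{\lambda\langle x+u,y+u'\rangle}\big)_{x,y}$ is unitary, and so
$$\Big|\mathbb E\big[\varphi_i(x)\varphi_{i'}(y)\,\omega^{\lambda\langle x+u,y+u'\rangle}\big]\Big|\le R^{-1/2}\big(\mathbb E\varphi_i^2\;\mathbb E\varphi_{i'}^2\big)^{1/2}\le\frac1{pq^2}.$$
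There are $p-1$ such terms, each with coefficient of modulus $1/p$. This proves (1).

Now pair the elements of $J$. Visit the internal nodes, children before parents. If both children of $v$ have an unpaired element of $J$ below them, pair these two elements *at $v$*. By induction, a visited node has at most one unpaired element below it. So $\lfloor j/2\rfloor$ pairs are formed.

Once a pair has been formed at $v$, every element of $J$ below $v$ is paired. Hence $W_v$ depends neither on later pairs nor on the element that may be left over. As a function of its own pair $(x,y)$, it has the form $\langle x+u,y+u'\rangle$.

Discard the equations $W_v(a)=w_v$ at nodes where no pair was formed. Average over the leftover coordinate, if there is one, which contributes a factor of at most $1/q$. Then average over the pairs from last to first, applying (1) to each. ■

### 3.2. Embedding the targets in a maximum class

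**Definition.** Let $d=Nr$. Take $N$ disjoint copies $X_1,\dots,X_N$ of the set of upper and lower points. These have $d(R+q)$ points in all. Let $X$ be any finite set containing them, and write $E_t=E\cap X_t$ for $E\subseteq X$. A *target* is a union $Z_1\cup\dots\cup Z_N$ in which each $Z_t\subseteq X_t$ is a copy of some $Z(a^t)$.

Order each $X_t$ linearly, with the lower points below the upper points. Say that copy $t$ is *crowded* for $E$ if $|E_t|>r$.

Let $B$ be a set of $d$ points contained in a target $Z$. Let $\tau(B)$ be the first copy that is crowded for $B$, or $N$ if there is none. The *closure* of $B$ is
$$\overline B=B\ \cup\bigcup_{t\le\tau(B),\ |B_t|\ge r}\{z\in Z_t:z<\min B_t\}.$$
The added points are lower points, because $Z_t$ has only $r$ upper points. By Lemma 1, $\overline B$ therefore does not depend on the choice of $Z$. For every other $B\subseteq X$ with $|B|\le d$, let $\overline B=B$. Finally, let
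$$C=\{\overline B: B\subseteq X,\ |B|\le d\}.$$

**LEMMA 3** *The class $C$ is maximum of VC dimension $d$ on $X$, and contains every target.*

**Proof:** A target is the closure of its $d$ upper points.

The map $B\mapsto\overline B$ is injective. If $|\overline B|\le d$ then $B=\overline B$. Otherwise, repeatedly delete the lowest point of the first crowded copy, until $d$ points remain. This removes exactly the added points, one copy at a time. Hence $|C|=\Phi_d(|X|)$. By Sauer's lemma and Theorem 1(b), it remains to show that no set of $d+1$ points is shattered.

Suppose $E$ is such a set. It lies in a concept with more than $d$ points, and hence in a target $Z$. Let $t$ be the first copy that is crowded for $E$, let $z=\min E_t$, and let $E'=E-\{z\}$. The point $z$ is a lower point, and $|E'_t|\ge r$.

Since $E$ is shattered, some $B$ satisfies $E'\subseteq\overline B$ and $z\notin\overline B$. The set $B$ has $d$ points and lies in a target $Z'$, because either $B\ne\overline B$ or $B=E'$. Both $Z_t$ and $Z'_t$ contain $E'_t$, so Lemma 1 gives $z\in Z'_t$.

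Put $\tau=\tau(B)$. We claim that $\tau\le t$ and $|E'_\tau|<|B_\tau|$.

*Case 1: $\tau<t$.* Then copy $\tau$ is crowded for $B$ but not for $E$, and the claim holds.

*Case 2: $\tau\ge t$.* Since $\overline B$ has at least $r$ points in copy $t$, so does $B$. Thus $\overline B$ contains every point of $Z'_t$ that is at or below $\min B_t$, and it follows that $z>\min B_t$. All points of $E'_t$ lie above $z$, so $E'_t$ is a proper subset of $B_t$. Hence $|B_t|>|E'_t|\ge r$ and $\tau=t$. Again the claim holds.

For $u<\tau$ we have $|E'_u|\le r$, and either $|B_u|=r$ or the closure adds nothing in copy $u$. For $u>\tau$ the closure adds nothing. So $|E'_u|\le|B_u|$ for every $u\ne\tau$. Summing over the copies gives $|E'|<|B|$, although both sets have $d$ points. ■

### 3.3. A lower bound on the size of any scheme

Theorem 2 is our main result. It uses a union bound over all compression sets, each weighted by its probability of occurring in the sample and succeeding.

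**THEOREM 2** *Let $r\ge2$ divide $d$, and let $m\ge2d\,(288r^4)^{2\lceil\log r\rceil+2}$. There is a maximum class of VC dimension $d$ on $m$ points that has no sample compression scheme of size $d-d/r$, even with $4(d/r)\log^2r$ extra bits.*

**Proof:** Since $m\ge d(R+q)$, we may take the class $C$ of Lemma 3 with $N=d/r$ and $|X|=m$. Choose $a^1,\dots,a^N\in V^r$ independently and uniformly. Form a sample $S$, labeled by the corresponding target, from

- all lower points,
- the $d$ positive upper points, and
- each negative upper point independently with probability $\theta$.

Fix a reconstruction function $g$. For a labeled set $A$, let $\pi(A)$ be the probability that $A\subseteq S$ and that $h=g(A)$ is consistent with $S$. Since $A$ and $h$ are fixed, this probability is a product over the $N$ copies. We bound the factor for one copy, assuming that $\pi(A)>0$.

In this copy, $A$ has at most one positive upper point $(i,x)$ for each $i$. Let $J$ be the set of indices $i$ for which it has none, and let $j=|J|$. Let $u$ and $v$ be the numbers of negative upper points and of lower points of $A$ in the copy. Let $G_i=\{x\in V:(i,x)\in h\}$. Three things must happen.

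1. The vectors $a_i$ with $i\notin J$ take the values given in $A$. This has probability $R^{-(r-j)}$.
2. The hypothesis $h$ labels all lower points correctly. Since $M$ has full column rank, this forces $W(a)$ to equal a vector $w$ determined by $h$.
3. The $u$ negative upper points of $A$ are drawn. Also, for each $i\in J$, the vector $a_i$ lies in $G_i$ and no other point $(i,x)$ with $x\in G_i$ is drawn. The negative points of $A$ lie outside $h$, so given $a$ this has probability at most $\theta^u\prod_{i\in J}\varphi_i(a_i)$.

By Lemma 2, the factor for this copy is at most
$$R^{-(r-j)}\,\theta^u\,q^{-j}(2/p)^{\lfloor j/2\rfloor}.$$
At most $r^jR^{r-j}(rR)^u(2rq)^v$ labeled subsets of the copy have parameters $(j,u,v)$. The product of these two bounds is
$$f(j,u,v)=(r/q)^j\,(2/p)^{\lfloor j/2\rfloor}\,(rq)^u\,(2rq)^v .$$

If $A$ has parameters $(j_t,u_t,v_t)$ in copy $t$, then $|A|=d+\sum_t(u_t+v_t-j_t)$. Put $\zeta=1/(6rq)$. When $|A|\le d-N$, the exponent in $\zeta^{N+\sum_t(u_t+v_t-j_t)}$ is at most zero, so this power is at least $1$. Therefore
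$$\sum_{|A|\le d-N}\pi(A)\le\Big(\zeta\sum_{j,u,v\ge0}\zeta^{u+v-j}f(j,u,v)\Big)^N .$$
The inner sum factors as
$$\sum_{u\ge0}6^{-u}\ \sum_{v\ge0}3^{-v}\ \sum_{j\ge0}(6r^2)^j(2/p)^{\lfloor j/2\rfloor}
=\frac95\,(1+6r^2)\sum_{i\ge0}\Big(\frac{72r^4}{p}\Big)^i\le25r^2 .$$
So the probability that $g$ reconstructs $S$ from some subset of at most $d-N$ examples is at most $(25r/(6q))^N<(5r/q)^N$.

Finally,
$$\log\frac q{5r}\ge(7+4\log r)\log r-\log(5r)\ge4\log^2r .$$
Hence, for any $2^{4N\log^2r}$ or fewer reconstruction functions, there is a sample on which all of them fail. ■

**COROLLARY 1** *There is a function $m_0(d)=d^{(8+o(1))\log d}$ such that, for all $d\ge2$ and $m\ge m_0(d)$, some maximum class of VC dimension $d$ on $m$ points has $L(C)=d$. This class needs $d$ examples even with $4\log^2d$ extra bits.*

**Proof:** Take $r=d$ in Theorem 2, and use Theorem 1(c). ■

At $m=m_0(d)$ the number of extra bits is optimal up to a factor of $2+o(1)$, because $\lceil\log(2m+1)\rceil$ bits can replace one saved example. Keeping $r$ fixed in Theorem 2 gives the bound for linear domains stated in the introduction, since then $m/d=2^{O(\log^2r)}$ suffices.

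## 4. Maximum classes that need fewer than d examples on large domains

In this section we find the domain size from which all maximum classes need $d$ examples. Theorem 3 is the count of Floyd and Warmuth, carried out with a geometric series to save a factor of $d$.

**THEOREM 3** *If $d\ge2$ and $m\ge d2^{d-1}+d-1$, then every maximum class of VC dimension $d$ on $m$ points has $L(C)=d$.*

**Proof:** There are $T_i=2^i\binom mi$ labeled sets of size $i$. For $1\le i\le d-1$,
$$\frac{T_{i-1}}{T_i}=\frac{i}{2(m-i+1)}\le2^{-d}.$$
Also $\binom md\ge2^{d-1}\binom m{d-1}$. Hence
$$\sum_{i<d}T_i\le(1+2^{1-d})\,T_{d-1}=(2^{d-1}+1)\binom m{d-1}\le\binom md+\binom m{d-1}<\Phi_d(m).$$
But the $\Phi_d(m)$ samples that label the whole domain need distinct compression sets. ■

We now show that this bound is asymptotically exact.

**Definition.** For $T\subseteq[m]$, let $c_T(x)$ be the parity of $|\{t\in T:t\le x\}|$. We call the elements of $T$ the *switches* of $c_T$. Let $I_d(m)=\{c_T:|T|\le d\}$, where $m\ge d$. For even $d$ this is the class of unions of at most $d/2$ intervals. It has $\Phi_d(m)$ concepts, and none of them labels $d+1$ points $1,0,1,\dots$ from left to right. So it is maximum of VC dimension $d$.

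Given a sample, add a dummy negative example at $0$. Let $(l_1,r_1),\dots,(l_e,r_e)$ be the pairs of consecutive examples with different labels, from left to right. Then $e\le d$. The point $r_i$ has label $i\bmod2$, and $l_i$ has the opposite label. Any choice of switches with $l_i<t_i\le r_i$ gives a consistent concept. The *word* of a compression set is its sequence of labels, read from left to right.

A switch can be represented by either $l_i$ or $r_i$, so $d-1$ saved examples can spell a word that describes the remaining switch. A further factor of $d$ comes from choosing which switch to omit. For this we adapt the modular rule from the optimal form of Fitch Cheney's card trick (Kleber, 2002).

Let $d\ge3$ and $m=dK\lambda$. Divide $[m]$ into blocks of $\lambda$ consecutive points, numbered $0,\dots,dK-1$.

**The Hidden Switch Scheme (for $I_d(m)$).**

- *The compression function:* Use the first rule that applies.

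  1. If $e<d$, save $r_1,\dots,r_e$.
  2. If $l_1=0$, save $r_2,\dots,r_d$.
  3. If $r_1=l_2$, save every $r_i$ except $r_2$.
  4. If $r_j=l_{j+1}$ for some $2\le j\le d-1$, fix such a $j$ and save every $l_i$ except $l_j$.
  5. If $l_j$ and $r_j$ lie in different blocks for some $j$, fix such a $j$. The *message* is $j$ together with the block of $r_j$.
  6. Otherwise let $u_i$ be the block containing $l_i$ and $r_i$. Choose $j\in[d]$ with $j+\sum_iu_i\equiv0\pmod d$. The message is $\lfloor(j+u_j)/d\rfloor$ together with the position of $r_j$ within its block.

  Each possible message of rules 5 and 6 is assigned its own word of length $d-1$, distinct from the words produced by rules 1–4. Under rules 5 and 6, save one of $l_i,r_i$ for each $i\ne j$ so as to spell the assigned word.

- *The reconstruction function:* Determine the rule from the word. Recover the index and position of the omitted switch, if there is one, as in the proof below. The index $i$ of each saved point is then known, and its label tells whether it is $l_i$ or $r_i$. Put $t_i=l_i+1$ or $t_i=r_i$ accordingly.

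**THEOREM 4** *Let $d\ge3$, and let $K$ and $\lambda$ be positive integers with*
$$d+1+d^2K+(K+1)\lambda\le2^{d-1}.$$
*Then $L(I_d(m))\le d-1$ for all $d\le m\le dK\lambda$.*

**Proof:** A scheme restricts to any subset of the domain, so we may take $m=dK\lambda$.

Only rule 1 produces words shorter than $d-1$. Among words of length $d-1$, rule 1 produces $1010\cdots$, rule 2 produces $0101\cdots$, and rule 3 produces $11010\cdots$. Rule 4 produces the word that starts with $0$ and alternates except for a repeated letter in positions $j-1$ and $j$. These $d+1$ words are distinct. Under rules 2, 3 and 4 the omitted switch can be taken to be $t_1=1$, $t_2=r_1+1$ and $t_j=l_{j+1}$, respectively.

If rules 1–4 do not apply, then $l_1<r_1<\dots<l_d<r_d$ are $2d$ distinct points of the sample. Since $l_i$ and $r_i$ have different labels, every word can be spelled, for every $j$. Rule 5 has at most $d^2K$ messages and rule 6 has at most $(K+1)\lambda$, so there are enough words.

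Under rule 5, let $t_j$ be the first point of the block of $r_j$.

Under rule 6, the reconstruction function sees the blocks $v_1\le\dots\le v_{d-1}$ of the saved points. These are the $u_i$ with $i\ne j$. The number $\sigma=j+u_j$ is congruent to $-\sum_iv_i$ modulo $d$, and the message gives $\lfloor\sigma/d\rfloor$, so $\sigma$ is known. Put $v_0=0$ and $v_d=dK-1$. Then
$$j+v_{j-1}\le\sigma\le j+v_j ,$$
and these ranges are disjoint for different $j$. Thus $\sigma$ determines $j$ and $u_j$. The rest of the message gives $t_j=r_j$. ■

**COROLLARY 2** *Let $m^*(d)$ be the least $m\ge d$ such that every maximum class of VC dimension $d$ on at least $m$ points has $L(C)=d$. Then*
$$d2^{d-1}-O(d^22^{d/2})\le m^*(d)\le d2^{d-1}+d-1\qquad(d\ge2).$$

**Proof:** The upper bound is Theorem 3. For large $d$, take $K=\lfloor2^{d/2}/d\rfloor$ and the largest $\lambda$ allowed by Theorem 4. Then $d^2K$ and $\lambda$ are both $O(d2^{d/2})$, so $K\lambda=2^{d-1}-O(d2^{d/2})$. ■

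## 5. Sample compression schemes for finite classes

In this section we find the best constants in parts (a) and (d) of Theorem 1. The reconstruction function is chosen at random, from distributions supplied by the minimax theorem. Zhou, Rong, and Lin (2026) use these two steps to prove bounds in terms of the VC dimension, and Lemma 4 is a simple form of their rounding lemma. The sharp constant comes from Lemma 5.

**Definition.** For a distribution $P$ on hypotheses, let $P[S]$ be the probability that a hypothesis drawn from $P$ is consistent with $S$.

**LEMMA 4** *For each labeled set $A$ with $|A|\le k$, let $P_A$ be a distribution on hypotheses consistent with $A$. Suppose that every sample $S$ for $C$ with $|S|>k$ satisfies*
$$\sum_{A\subseteq S,\ |A|\le k}P_A[S]\ge|S|\ln(4|X|).$$
*Then $L(C)\le k$.*

**Proof:** Draw each $g(A)$ independently from $P_A$. Samples with at most $k$ examples are saved whole. A sample with $s>k$ examples has no successful subset with probability at most $(4|X|)^{-s}$, and there are at most $(2|X|)^s$ such samples. The total probability of failure is less than $1$. ■

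**LEMMA 5** *Let $n=\log|C|$, and let $0<k<s\le|X|$ be integers. There are distributions $P_A$ on hypotheses consistent with $A$, one for each labeled set $A$ of size $k$, such that every sample $S$ of size $s$ satisfies*
$$\sum_{A\subseteq S,\ |A|=k}P_A[S]\ge\frac14\binom sk\,2^{-(1-k/s)\min(s,n)} .$$

**Proof:** See the appendix. ■

**THEOREM 5** *Every class $C\subseteq2^X$ with $|C|\ge2$ satisfies*
$$L(C)\le\alpha\log|C|+O\big(\log\log|C|+\log\log(4|X|)\big).$$

**Proof:** Let $n=\log|C|$ and $t=\lceil\log(16n^4\ln(4|X|))\rceil$, so that $t\ge5$. If $n<20(t+1)$, Theorem 1(a) suffices. So assume $n\ge20(t+1)$, and put $k=\lceil\alpha n\rceil+t$. Then $k\ge27$.

For $s>k$ let $k_s=\lceil\alpha\min(s,n)\rceil+t$. Since $\min(s,n)\ge\alpha n$ and $t+1\le n/20$, we have $k_s\le\min(s,n)/2$. Define
$$\Psi(s)=sH_2(k_s/s)-(1-k_s/s)\min(s,n).$$
We claim that
$$\Psi(s)\ge t+4\log(s/n).\tag{2}$$

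The function $H_2(x)+x-1$ vanishes at $\alpha$ and has derivative at least $1$ on $(0,1/2]$. So for real $s$ with $k<s\le n$ we have $\Psi(s)\ge k_s-\alpha s\ge t$, which gives (2). For real $s\ge n$ we have $k_s=k$, and
$$\Psi'(s)=-\log\Big(1-\frac ks\Big)-\frac{kn}{s^2}\ge\frac{k(\log e-1)}s\ge\frac{4\log e}s .$$
Integrating from $n$ gives (2) in this range as well.

Now define $P_A$. Choose an integer $s\ge1$ with probability $1/(s(s+1))$, and use the distribution of Lemma 5 for the sizes $|A|$ and $s$. If that lemma does not apply, output any hypothesis consistent with $A$.

For a sample $S$ of size $s>k$, count only the subsets of size $k_s$. Using $\binom s{k_s}\ge2^{sH_2(k_s/s)}/(s+1)$ and (2),
$$\sum_{A\subseteq S,\ |A|\le k}P_A[S]\ge\frac{2^{\Psi(s)}}{4s(s+1)^2}\ge\frac{2^t\,s}{16n^4}\ge s\ln(4|X|).$$
By Lemma 4, $L(C)\le k$. ■

Corollary 3 shows that the constant in Theorem 5 cannot be lowered, and that the same constant is the best replacement for $1/5$.

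**COROLLARY 3** *Every class of VC dimension $d$ has $L(C)\ge\alpha d$. The power set of $d\ge2$ points has $L(C)=\alpha d+O(\log d)$.*

**Proof:** The lower bound is again the count of Floyd and Warmuth, with the entropy estimate for binomial sums. If $k<\alpha d$, then a shattered set of $d$ points has
$$\sum_{i\le k}2^i\binom di\le2^{k+dH_2(k/d)}<2^d$$
labeled subsets of size at most $k$, too few for its $2^d$ labelings. The upper bound is Theorem 5. ■

*Example: maximum classes on at most $8d$ points.* Such a class has $\log|C|\le8H_2(1/8)\,d<4.35d$, and $4.35\alpha<0.99$. By Theorem 5, for large $d$ every one of these classes has a scheme of size less than $d$. □

## 6. Conclusions and related work

The size and VC dimension of a maximum class do not determine how far its samples can be compressed. Some maximum classes need $d$ examples on $d^{O(\log d)}$ points, while others manage with $d-1$ until the domain has $(1+o(1))\,d\,2^{d-1}$ points.

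### 6.1. Related work

Moran and Warmuth (2016) extended the scheme of size $d$ to extremal classes. For general classes, Moran and Yehudayoff (2016) gave schemes of size $2^{O(d)}$, and Cai et al. (2026) gave schemes of size $O(d^2\log^2d)$, both with extra bits. Zhou et al. (2026) survey subsequent quadratic bounds. They also obtain size $O(d\log(2+(\log|C|)/d))$ for finite classes. That bound is stronger than Theorem 5 when $d$ is a sufficiently small fraction of $\log|C|$, but it does not give the leading constant in terms of $\log|C|$.

Other lower bounds at or above $d$ are known for restricted schemes, such as unlabeled schemes (Kuzmin and Warmuth, 2007; Pálvölgyi and Tardos, 2020) and stable schemes (Hanneke and Shaeiri, 2026). For unrestricted labeled schemes on maximum classes, we know of no earlier bound that forces $d$ examples on a subexponential domain.

The class in Lemma 3 is obtained from the class of all sets of size at most $d$ by enlarging some of its members. Related modifications were used to count maximum classes by Alon, Moran, and Yehudayoff (2016) and by Cizma and Linial (2025).

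### 6.2. Open questions

For large $d$, the smallest domain on which *some* maximum class needs $d$ examples has between $8d$ and $d^{(8+o(1))\log d}$ points. We do not know whether its size is polynomial in $d$. We also do not know whether the term $\log\log(4|X|)$ can be removed from Theorem 5. Our results do not decide whether every class of VC dimension $d$ has a scheme of size $O(d)$.

## Appendix

**Proof of Lemma 5:** If $s\le n$, let $P_A$ label the points outside $A$ by independent fair coins. Then $P_A[S]=2^{-(s-k)}$ for every $A\subseteq S$, which suffices. So assume $s>n$.

A *strategy* specifies, for each labeled set $A$ of size $k$, a distribution $Q(\cdot\mid A)$ on $C$ and, for each $x\in X$, a distribution $Q'(\cdot\mid A,x)$ on $\{0,1\}$. Let $c\in C$, and let $S$ be a sample of size $s$ consistent with $c$. The *loss* of the strategy on $(c,S)$ is
$$\mathbb E_A\Big[-\Big(1-\frac ks\Big)\log Q(c\mid A)\;-\;\frac ks\sum_{(x,y)\in S-A}\log Q'(y\mid A,x)\Big],$$
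where $A$ is a uniformly random subset of $S$ of size $k$.

First fix any distribution on the pairs $(c,S)$. List $S$ in uniformly random order as $e_1,\dots,e_s$, with $e_i=(x_i,y_i)$, and let $A=\{e_1,\dots,e_k\}$. Let $Q$ be the conditional distribution of $c$ given $A$. Let $Q'$ be the conditional distribution of $y_{k+1}$ given $A$ and $x_{k+1}$. Write $H$ for entropy and $I$ for mutual information, and put $\eta=H(y_{k+1}\mid A,x_{k+1})$. The expected loss of this strategy is
$$\Big(1-\frac ks\Big)H(c\mid A)+\frac ks(s-k)\,\eta=\Big(1-\frac ks\Big)\big(H(c\mid A)+k\eta\big).$$

The next step is the argument behind the inequality of Han (1978); see also Haussler, Kearns, and Schapire (1994). Given $A$, the order of its elements is independent of $(c,e_{k+1})$. Each $y_i$ is determined by $c$ and $x_i$, and the $e_i$ are exchangeable. Hence
$$I(c;A)=\sum_{i\le k}I(c;e_i\mid e_{<i})\ge\sum_{i\le k}H(y_i\mid e_{<i},x_i)=\sum_{i\le k}H(y_{k+1}\mid e_{<i},x_{k+1})\ge k\eta .$$
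So $H(c\mid A)+k\eta\le H(c)\le n$, and the expected loss is at most $(1-k/s)n$. Mixing in a small amount of the uniform distributions gives strictly positive strategies whose expected loss is arbitrarily close to this.

The strictly positive strategies form a convex set, on which the expected loss is continuous and convex. The expected loss is linear in the distribution on pairs, and these distributions form a compact simplex. By the minimax theorem (Sion, 1958), a single strategy has loss at most $(1-k/s)n+1$ on every pair $(c,S)$.

Define $P_A$ from this strategy. With probability $1/2$, draw a concept from $Q(\cdot\mid A)$. Otherwise, label each $x$ independently according to $Q'(\cdot\mid A,x)$. In both cases, finish by overwriting the result with the labels of $A$. If $A\subseteq S$ and $c$ is consistent with $S$, then $2P_A[S]$ is at least each of $Q(c\mid A)$ and $\prod_{(x,y)\in S-A}Q'(y\mid A,x)$. Therefore
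$$P_A[S]\ge\frac12\,Q(c\mid A)^{1-k/s}\Big(\prod_{(x,y)\in S-A}Q'(y\mid A,x)\Big)^{k/s}.$$
By Jensen's inequality, the average of the right side over the $\binom sk$ sets $A$ is at least $\frac12\cdot2^{-(1-k/s)n-1}$. ■
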